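\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Only Quadratic Entropies Have a Signed Tenth Derivative along Heat Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify the functionals $\int\Phi(\phi_t)\,dx$ whose time derivatives of high order have a fixed sign along the heat flow. Let $\Phi$ be continuous, with $\Phi(r)=O(r^\varepsilon)$ at the origin for some $\varepsilon>0$. In any dimension, if one derivative of order $n\ge10$ has the same sign for all times and all bounded, compactly supported initial densities, then $\Phi$ is a polynomial of degree at most two. In particular, the conjecture of Wu, Yu and Guo on complete monotonicity of Tsallis entropy fails for every index $q\in(1,2)$, and it fails by order ten however close $q$ is to $2$. The corresponding property also fails for R\'enyi entropy of every index $q\in(0,\infty)$. At each order $n\ge3$, we show that the Tsallis indices with the conjectured sign form an interval whose upper endpoint is exactly $2$. At order three this interval contains $[3/2,2]$ in every dimension. The classification is proved by testing with two polynomial solutions of the heat equation and taking a Mellin transform in their amplitude.
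\end{abstract}

\section{Introduction}

Shannon entropy is increasing and concave along the heat flow, and the same is true of the entropy power \cite{costa}. Following McKean \cite{mckean}, Cheng and Geng \cite{cg} conjectured that the time derivatives of the entropy alternate in sign at all orders. They proved this up to order four in dimension one. Gu and Sellke \cite{gs} recently showed that it fails at order five.

It is natural to ask whether some other entropy has the property that Shannon entropy lacks. The main candidates have been the Tsallis entropies $S_q$. Sun \cite{sun} proved that $S_q$ is concave along the heat flow in every dimension for $1\le q\le3$, and proposed that higher derivatives be studied one order at a time, with a range of $q$ depending on the order. In dimension one, Hung \cite{hung} obtained the expected sign at order three for $0.39\le q\le2$. Wu, Yu and Guo \cite{wyg} obtained it at order four for $0.93\le q\le2$. For $q=2$ it holds at all orders, by Plancherel's theorem, and \cite[Conjecture 1]{wyg} asserts the same for all $q\in(1,2)$.

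These results suggest that each order should admit at least a small interval of indices below $2$. We prove that this is false from order ten on. Moreover, no other integrand does better: under a mild condition at the origin, a functional $\int\Phi(\phi_t)\,dx$ with a signed derivative of some order $n\ge10$ must be quadratic. We assume no convexity, smoothness or growth at infinity. We also describe the admissible Tsallis indices at the lower orders, and we carry the dimension-free theory of \cite{sun} from order two to order three.

\paragraph{Sums of squares and the present method}
Positive results in this subject usually come from integrating by parts until a sum of squares (SOS) appears; see \cite{cg,gyg,hung,wyg,sun}, and \cite{jm} for a systematic treatment. Our third-order inequality is of this kind. The classification needs a different argument. For a fixed initial density, time and order, the derivative of $S_2$ has the expected sign strictly, so the same holds for all nearby indices. Counterexamples must therefore degenerate as $q\to2$.

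We use polynomial solutions of the heat equation. The square of such a solution is a polynomial in time, so a derivative of high order removes the quadratic part of $\Phi$ exactly. Averaging over the amplitude of the solution then turns the sign condition into a sign condition on a Mellin transform of $\Phi'''$. At order ten, the initial values $1+x^2$ and $(1+x^2)(4+x^2)$ impose opposite signs, and this forces $\Phi'''=0$.

\paragraph{Recent counterexamples and related work}
The counterexample in \cite{gs} is certified by interval arithmetic. Zou, Fan, Gao and Wang disproved log-convexity of Fisher information in dimension two \cite{zou1}. They also gave analytic log-concave counterexamples to the Cheng--Geng conjecture at all large orders \cite{zou2}. These results concern Shannon entropy, and continuity extends each example only to indices near $1$. Examples for several integers $q\ge3$, and for R\'enyi entropy of index $2$, were computed in \cite{wyg}. Wu and Yu \cite{wy} extended the concavity theorem of \cite{sun}, and complete monotonicity at $q=2$, to weighted manifolds. Our passage between periodic and Euclidean data is a variant of the one in \cite{zou1,zou2}. The power-law test functions in Proposition \ref{prop:upper} adapt the sharpness argument of \cite{sun}.

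\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\langle x\rangle=(1+x^2)^{1/2}$. The symbol $\T$ denotes a torus $\R^d/L\mathbb{Z}^d$ of arbitrary side $L>0$. The constant $C$ may change from line to line.

\paragraph{Organization}
Section \ref{sec:main} states the results. Section \ref{sec:red} reduces the problem to periodic data and justifies the use of unbounded test functions. Section \ref{sec:three} treats the third derivative, and Section \ref{sec:ten} proves the classification. Section \ref{sec:end} lists the remaining questions.

\section{Problem Set Up and Main Results}\label{sec:main}

Let $p_t(x)=(4\pi t)^{-d/2}e^{-\|x\|^2/4t}$ and $P_tf=p_t*f$, so that $\phi_t=P_t\phi_0$ solves $\partial_t\phi_t=\Delta\phi_t$. Let $\mathcal D_d$ be the set of bounded, compactly supported probability densities on $\R^d$.

\begin{definition}
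A function $\Phi:[0,\infty)\to\R$ is \emph{admissible} if it is continuous and $|\Phi(r)|\le Cr^\varepsilon$ on $[0,1]$ for some $C,\varepsilon>0$. We put $E_\Phi(\rho)=\int_{\R^d}\Phi(\rho)\,dx$.
\end{definition}

This condition makes $E_\Phi(\phi_t)$ finite for $\phi_0\in\mathcal D_d$. The Tsallis entropy of index $q>0$ is $S_q=-E_{\Phi_q}$, where
\[
\Phi_q(r)=\frac{r^q-r}{q-1}\quad(q\ne1),\qquad \Phi_1(r)=r\log r,\qquad \Phi_q''(r)=qr^{q-2}.
\]
The R\'enyi entropy is $h_q(\rho)=(1-q)^{-1}\log\int\rho^q\,dx$, with $h_1=S_1$. For $\phi_0\in\mathcal D_d$, both $S_q(\phi_t)$ and $h_q(\phi_t)$ are smooth in $t>0$. Indeed, locally uniformly in $t$, the function $\phi_t$ lies between two Gaussians and satisfies $|\partial_t^k\phi_t|\le C(1+\|x\|)^{2k}\phi_t$. For general $\Phi$ we use finite differences.

\begin{definition}
Let $n\ge1$. A function $F$ on $(0,\infty)$ is \emph{$n$-alternating} if
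\[
D_h^nF(t):=\sum_{j=0}^n(-1)^j\binom nj F(t+jh)\ge0\qquad\text{for all }t,h>0.
\]
An admissible $\Phi$ \emph{obeys the sign rule of order $n$ in dimension $d$} if $t\mapsto E_\Phi(\phi_t)$ is $n$-alternating for every $\phi_0\in\mathcal D_d$.
\end{definition}

A smooth $F$ is $n$-alternating exactly when $(-1)^nF^{(n)}\ge0$. Pointwise limits of $n$-alternating functions are $n$-alternating.

\paragraph{Classification from order ten on}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $n\ge10$. An admissible function $\Phi$ obeys the sign rule of order $n$ in dimension $d$ if and only if
\[
\Phi(r)=ar+br^2\qquad\text{with }a\in\R,\ b\ge0.
\]
\end{theorem}

Applying the theorem to $-\Phi$ covers the opposite sign.

\begin{corollary}\label{cor:tr}
Let $d\ge1$ and $n\ge10$.
\begin{itemize}
\item For every $q\in(0,\infty)\setminus\{2\}$, the derivative $\frac{d^n}{dt^n}S_q(\phi_t)$ takes both signs as $\phi_0$ ranges over $\mathcal D_d$ and $t$ over $(0,\infty)$.
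\item For every $q\in(0,\infty)$, there are $\phi_0\in\mathcal D_d$ and $t>0$ with $(-1)^{n-1}\frac{d^n}{dt^n}h_q(\phi_t)<0$.
\end{itemize}
\end{corollary}

The first statement disproves \cite[Conjecture 1]{wyg} at each of its indices. The second answers \cite[Question 1]{wyg}, which asks for the range of R\'enyi indices with the expected sign at all orders: that range contains no $q\in(0,\infty)$.

The obstruction is local, so curvature and drift do not remove it.

\begin{corollary}\label{cor:man}
Let $\mathcal M$ be a closed Riemannian manifold of dimension $d\ge1$. Let $V\in C^\infty(\mathcal M)$, $\mathcal L=\Delta-\nabla V\cdot\nabla$ and $d\mu=e^{-V}d\mathrm{vol}$. Let $\Phi$ be continuous on $(0,\infty)$ and let $n\ge10$. If $t\mapsto\int\Phi(e^{t\mathcal L}f)\,d\mu$ is $n$-alternating for every smooth positive $f$, then $\Phi$ is a polynomial of degree at most two.
\end{corollary}

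\paragraph{Tsallis entropy at lower orders}
Let $Q_{n,d}$ be the set of $q>0$ such that
\[
(-1)^{n-1}\frac{d^n}{dt^n}S_q(\phi_t)\ge0\qquad\text{for all }\phi_0\in\mathcal D_d,\ t>0.
\]

\begin{theorem}\label{thm:interval}
For $n\ge3$ and $d\ge1$ there is $q_{n,d}\in[0,2]$, nondecreasing in $n$ and in $d$, such that
\[
Q_{n,d}=[q_{n,d},2]\cap(0,\infty).
\]
Moreover, $q_{3,d}\le3/2$ for every $d$.
\end{theorem}

By Theorem \ref{thm:main}, $q_{n,d}=2$ for $n\ge10$. The bound on $q_{3,d}$ says that the $q$-Fisher information $I_q(\phi_t)=\frac{d}{dt}S_q(\phi_t)$, shown in \cite{sun} to be nonincreasing, is also convex in time for $3/2\le q\le2$ in every dimension.

\begin{remark}
Theorem \ref{thm:interval} transfers any sign rule of order $n\ge3$ from Shannon entropy to all $q\in[1,2]$. For example, the third derivative of Shannon entropy is nonnegative for $d\le4$ \cite{gyg}. Hence $[1,2]\subset Q_{3,d}$ in those dimensions.
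\end{remark}

\section{Reduction to Periodic Data and Verification of Cutoffs}\label{sec:red}

Let $\K_{n,d}$ be the set of continuous $\Phi:(0,\infty)\to\R$ such that $t\mapsto\int_\T\Phi(P_tf)\,dx$ is $n$-alternating for every $d$-dimensional torus $\T$ and every smooth positive $f$ on $\T$.

\begin{lemma}\label{lem:per}
An admissible $\Phi$ obeys the sign rule of order $n$ in dimension $d$ if and only if $\Phi\in\K_{n,d}$.
\end{lemma}

\begin{pf}
Suppose that $\Phi$ obeys the sign rule. Since
\[
E_\Phi\big(P_t[g(\kappa\,\cdot)]\big)=\kappa^{-d}E_\Phi(P_{\kappa^2t}g),
\]
the rule holds for bounded, compactly supported $g\ge0$ of any mass. Let $f$ be smooth and positive on a torus of side $L$. Put $\Omega_N=[0,NL]^d$ and $g_N=f1_{\Omega_N}$ for integers $N\ge1$. For fixed $t>0$, the Gaussian tail bound gives
\[
|P_tg_N(x)-1_{\Omega_N}(x)P_tf(x)|\le C\exp\big(-\operatorname{dist}(x,\partial\Omega_N)^2/8t\big).
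\]
Inside $\Omega_N$, uniform continuity of $\Phi$ on $[0,\max f]$ shows that replacing $P_tg_N$ by $P_tf$ changes the integral by $o(N^d)$. The region outside contributes $O(N^{d-1})$, because $|\Phi(r)|\le Cr^\varepsilon$ on $[0,\max f]$. Thus
\begin{equation}\label{eq:transfer}
N^{-d}E_\Phi(P_tg_N)\longrightarrow\int_\T\Phi(P_tf)\,dx,
\end{equation}
and $\Phi\in\K_{n,d}$.

Conversely, let $\Phi\in\K_{n,d}$ and $\phi_0\in\mathcal D_d$. For $t>0$, the function $f^L_t=\sum_{k\in\mathbb Z^d}\phi_t(\cdot+Lk)$ is a smooth positive solution on the torus of side $L$. Hence $\int_{[-L/2,L/2]^d}\Phi(f_t^L)\,dx$ is $n$-alternating. For fixed $t$, we have $f_t^L\to\phi_t$ pointwise as $L\to\infty$. On this cube we also have $f^L_t(x)\le Ce^{-\|x\|^2/C}$, uniformly in $L\ge1$. By dominated convergence, the integral tends to $E_\Phi(\phi_t)$.
\end{pf}

For smooth $\Phi$ and smooth positive $f$, define
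\begin{equation}\label{eq:Lambda}
\Lambda_n^\Phi[f]=(-1)^n\sum_{\mathcal P}\Phi^{(|\mathcal P|)}(f)\prod_{B\in\mathcal P}\Delta^{|B|}f,
\end{equation}
where $\mathcal P$ runs over the partitions of the set $\{1,\dots,n\}$. By Fa\`a di Bruno's formula, $\Lambda^\Phi_n[f_t]=(-1)^n\partial_t^n\Phi(f_t)$ for every positive solution $f_t$ of the heat equation. Therefore, for smooth $\Phi$,
\begin{equation}\label{eq:static}
\Phi\in\K_{n,d}\iff\int_\T\Lambda_n^\Phi[f]\,dx\ge0\quad\text{for all $\T$ and all smooth positive $f$.}
\end{equation}

\begin{lemma}\label{lem:cone}
The set $\K_{n,d}$ is a convex cone, closed under locally uniform convergence. It contains $r^2$ and all affine functions. If $\Phi\in\K_{n,d}$, $c\ge0$ and $\lambda>0$, then $\Phi(c+\lambda\,\cdot)\in\K_{n,d}$. Finally,
\[
\K_{n,d+1}\subset\K_{n,d},\qquad \K_{n+1,d}\subset\K_{n,d}.
\]
\end{lemma}

\begin{pf}
The defining inequalities are linear in $\Phi$, and each involves only the values of $\Phi$ on $[\min f,\max f]$. Affine functions give constant functionals, and $r^2$ is covered by Parseval's identity. The invariance follows from $P_t(c+\lambda f)=c+\lambda P_tf$. For the first inclusion, take $f$ independent of the last variable.

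For the second, let $\Phi\in\K_{n+1,d}$ and $F(t)=\int_\T\Phi(P_tf)\,dx$. Then
\[
D_h^nF(t)-D_h^nF(t+h)=D_h^{n+1}F(t)\ge0.
\]
Since $F$ has a finite limit at infinity, $D_h^nF(t)\ge\lim_{k\to\infty}D_h^nF(t+kh)=0$.
\end{pf}

Write $\K''_{n,d}=\{\Phi'':\Phi\in\K_{n,d}\cap C^2\}$. Because affine functions can be added freely, this is also a closed convex cone, invariant under $\psi\mapsto\psi(c+\lambda\,\cdot)$. By taking Riemann sums, we see that both cones are stable under positive averages over $c$ or $\lambda$ that converge locally uniformly.

The next lemma allows test functions that grow at infinity.

\begin{lemma}\label{lem:cut}
Let $\Phi\in\K_{n,1}$ be smooth, with $|\Phi^{(j)}(r)|\le Cr^{m-j}$ for $r\ge1$ and $1\le j\le n$. Let $\beta>0$, and let $g\in C^\infty(\R)$ satisfy $g\ge C^{-1}\langle x\rangle^\beta$ and $|g^{(j)}|\le C\langle x\rangle^{\beta-j}$ for $0\le j\le2n$. Then $\Lambda_n^\Phi[g]=O(\langle x\rangle^{\beta m-2n})$, and
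\[
\int_{-L}^L\Lambda_n^\Phi[g]\,dx\ge-CL^{\beta m+1-2n}\qquad(L\ge1).
\]
In particular, $\int_\R\Lambda_n^\Phi[g]\,dx\ge0$ if $\beta m+1<2n$.
\end{lemma}

\begin{pf}
A term of \eqref{eq:Lambda} with $j$ blocks is $O(\langle x\rangle^{\beta(m-j)}\langle x\rangle^{\beta j-2n})$, which gives the first bound. Choose $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. The function
\[
f(x)=\chi(x/L)g(x)+(1-\chi(x/L))L^\beta,\qquad|x|\le2L,
\]
is smooth and positive on the circle of length $4L$. For $L\le|x|\le2L$, it is comparable to $L^\beta$ and satisfies $|f^{(j)}|\le CL^{\beta-j}$. Hence $|\Lambda_n^\Phi[f]|\le CL^{\beta m-2n}$ there. Now apply \eqref{eq:static}.
\end{pf}

\section{Estimation of the Third-Order Temporal Derivative}\label{sec:three}

\begin{proposition}[Sharp upper endpoint]\label{prop:upper}
If $q>2$, then $r^q\notin\K_{3,1}$.
\end{proposition}

\begin{pf}
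Suppose that $\Phi(r)=r^q$ belongs to $\K_{3,1}$, and hence to $\K_{2,1}$. If $q<5/2$, take $g=1+x^2$. Then
\[
\Lambda_3^\Phi[g]=-8q(q-1)(q-2)g^{q-3}<0.
\]
This contradicts Lemma \ref{lem:cut}, since $2q+1<6$.

If $q\ge5/2$, take $n\in\{2,3\}$ and $g=\langle x\rangle^\beta$ with $\beta=(2n-1)/q$. Then $\Lambda_n^\Phi[g]=c_n|x|^{-1}+O(|x|^{-3})$ at infinity, where $c_n$ is the value of $\Lambda_n^\Phi[x^\beta]$ at $x=1$. Lemma \ref{lem:cut} bounds $\int_{-L}^L\Lambda_n^\Phi[g]\,dx$ from below uniformly in $L$, so $c_n\ge0$. On the other hand,
\[
\Lambda_2^\Phi[f]=\Phi'f^{(4)}+\Phi''(f'')^2,\qquad
-\Lambda_3^\Phi[f]=\Phi'f^{(6)}+3\Phi''f''f^{(4)}+\Phi'''(f'')^3 .
\]
Using $q\beta=3$ in the first formula and $q\beta=5$ in the second, we find
\begin{align*}
c_2&=q\beta(\beta-1)(3-\beta),\\
c_3&=-q\beta(\beta-1)(5-\beta)\big[(\beta-2)(\beta-3)(2\beta+1)+(5-2\beta)(\beta-1)^2\big]\\
&=-q\beta(\beta-1)(5-\beta)(11-5\beta).
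\end{align*}
For $5/2\le q\le3$ we have $5/q\in[5/3,2]$, so $c_3<0$. For $q>3$ we have $3/q<1$, so $c_2<0$; this last case is the obstruction found in \cite{sun}.
\end{pf}

\begin{proposition}[Dimension-free lower bound]\label{prop:sos}
For every $d\ge1$, we have $r^{-1/2}\in\K''_{3,d}$.
\end{proposition}

\begin{pf}
Let $\Phi''(r)=r^{-1/2}$, and let $f$ be smooth and positive on $\T$. All derivatives of $\Phi$ below are evaluated at $f$. Integration by parts gives
\begin{align*}
\int_\T\Lambda_3^\Phi[f]\,dx
&=-\int_\T\Big[\big(4\Phi''\Delta f+\Phi'''\|\nabla f\|^2\big)\Delta^2f+\Phi'''(\Delta f)^3\Big]dx\\
&=\int_\T\Big[4\Phi''\|\nabla\Delta f\|^2+\Phi^{(4)}(\Delta f)^2\|\nabla f\|^2\\
&\qquad\quad+\big\langle\nabla\Delta f,\ 6\Phi'''\Delta f\,\nabla f+2\Phi'''\nabla^2f\,\nabla f+\Phi^{(4)}\|\nabla f\|^2\nabla f\big\rangle\Big]dx .
\end{align*}
Introduce the vector fields
\[
K=\frac{\nabla\Delta f}{f^{1/4}},\qquad X=\frac{\Delta f\,\nabla f}{f^{5/4}},\qquad
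Y=\frac{\nabla^2f\,\nabla f}{f^{5/4}},\qquad Z=\frac{\|\nabla f\|^2\nabla f}{f^{9/4}}.
\]
The last integrand equals
\[
J=4\|K\|^2-\ip{K}{3X+Y-\tfrac34Z}+\tfrac34\|X\|^2.
\]
Put $\Gamma=f^{-5/2}\|\nabla f\|^2\|\nabla^2f\|^2-\|Y\|^2$, which is nonnegative by Cauchy--Schwarz. The following two divergences have integral zero:
\begin{align*}
N_1&=\operatorname{div}\big(f^{-7/2}\|\nabla f\|^4\nabla f\big)=\ip XZ+4\ip YZ-\tfrac72\|Z\|^2,\\
N_2&=\operatorname{div}\big(f^{-5/2}\|\nabla f\|^2\nabla^2f\,\nabla f\big)=\ip KZ+3\|Y\|^2-\tfrac52\ip YZ+\Gamma.
\end{align*}
Expanding the squares verifies the identity
\[
16J-2N_1+4N_2=\|8K-3X-Y+Z\|^2+3\|X-Y+\tfrac23Z\|^2+8\|Y-\tfrac34Z\|^2+\tfrac16\|Z\|^2+4\Gamma .
\]
Hence $\int_\T J\,dx\ge0$, and \eqref{eq:static} applies.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:interval}]
By Lemma \ref{lem:per}, $q\in Q_{n,d}$ if and only if $r^{q-2}\in\K''_{n,d}$. By Lemma \ref{lem:cone}, the set $Q_{n,d}$ contains $2$, is closed in $(0,\infty)$, and shrinks as $n$ or $d$ increases. For $n\ge3$ it lies in $(0,2]$, by Proposition \ref{prop:upper}.

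Suppose that $q_0\in Q_{n,d}$ and $q_0<q<2$. With $\mathrm B$ denoting the beta function,
\[
\int_0^\infty(c+r)^{q_0-2}\,c^{\,q-q_0-1}\,dc=\mathrm B(q-q_0,2-q)\,r^{q-2}.
\]
The integral converges locally uniformly in $r$, so $q\in Q_{n,d}$. This proves the interval structure. Proposition \ref{prop:sos} gives $3/2\in Q_{3,d}$.
\end{pf}

We next extend the upper endpoint from powers to general integrands. This is why Theorem \ref{thm:main} needs no assumption at infinity.

\begin{proposition}[Automatic growth bound]\label{prop:growth}
If $\Phi\in\K_{3,1}$ is smooth, then $\Phi$ is convex, and $\Phi(r)=O(r^{2+\sigma})$ as $r\to\infty$ for every $\sigma>0$.
\end{proposition}

\begin{pf}
Since $\Phi\in\K_{1,1}$, we have $\int_\T\Phi''(f)(f')^2dx\ge0$. Taking $f=r+\delta\sin x$ with $\delta\to0$ gives $\Phi''\ge0$. After adding $r^2$ to $\Phi$, we may assume that $\psi=\Phi''>0$.

\emph{Step 1: polynomial growth.} Since $\Phi\in\K_{2,1}$, integration by parts gives
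\begin{equation}\label{eq:second}
\int_\T\big[2\psi(f)(f'')^2+\psi'(f)(f')^2f''\big]dx\ge0.
\end{equation}
Fix $R>0$ and put $w(r)=\psi(r)^{-2/3}(r-R)(4R-r)$. Let $f$ solve $f''=w'(f)/2$ with $f(0)=R$ and $f'(0)=0$. Then $(f')^2=w(f)$. The zeros of $w$ are simple, so $f$ is smooth and periodic, and oscillates between $R$ and $4R$.

On $[R,4R]$, set
\[
\zeta=\big((r-R)(4R-r)\big)^{3/4},\qquad z=w^{3/4}=\psi^{-1/2}\zeta,\qquad \ell=\psi'/\psi.
\]
The substitution $r=f(x)$ on each half-period turns \eqref{eq:second} into
\[
0\le\int_R^{4R}\Big[\tfrac89\psi(z')^2+\tfrac23\psi'zz'\Big]dr
=\int_R^{4R}\Big[(\zeta')^2-\tfrac19(\zeta'+\ell\zeta)^2\Big]dr .
\]
Thus $\|\ell\zeta\|_{L^2}\le4\|\zeta'\|_{L^2}=CR$, with $C$ absolute. Since $\zeta^2\ge R^3$ on $[2R,3R]$, Cauchy--Schwarz gives $\int_{2R}^{3R}|\ell|\,dr\le C$. This holds for all $R$, so $\psi$ grows at most polynomially.

\emph{Step 2: the exponent.} By Step 1,
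\[
\gamma=\inf\Big\{\sigma>0:\int_1^\infty\psi(s)s^{-\sigma-1}ds<\infty\Big\}
\]
is finite. Suppose that $\gamma>0$. For $0<\delta<\gamma$ and $R>1$, put $\omega(s)=s^{-\gamma}\min\{s^\delta,R^{2\delta}s^{-\delta}\}$ and
\[
\psi_{R,\delta}(r)=\int_1^\infty\psi(\lambda r)\,\omega(\lambda)\frac{d\lambda}\lambda=\int_r^\infty\psi(s)\,\omega(s/r)\frac{ds}s .
\]
The integral converges locally uniformly in $r$, so $\psi_{R,\delta}\in\K''_{3,1}$. By the definition of $\gamma$, we have $\psi_{R,\delta}(1)\to\infty$ as $R\to\infty$. For all $r,s>0$,
\[
e^{-\delta|\log r|}\le\frac{\omega(s/r)}{r^\gamma\omega(s)}\le e^{\delta|\log r|}.
\]
Changing the lower limit of integration from $r$ to $1$ makes an error that is bounded uniformly in $R$, for $r$ in a compact subset of $(0,\infty)$. Hence, locally uniformly as $R\to\infty$,
\[
r^\gamma e^{-\delta|\log r|}-o(1)\le\frac{\psi_{R,\delta}(r)}{\psi_{R,\delta}(1)}\le r^\gamma e^{\delta|\log r|}+o(1).
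\]
A diagonal sequence with $\delta\to0$ shows that $r^\gamma\in\K''_{3,1}$. This contradicts Proposition \ref{prop:upper} with $q=2+\gamma$.

Therefore $\gamma=0$. For every $\sigma>0$ and $r\ge1$,
\[
0\le\Phi'(r)-\Phi'(1)\le r^{1+\sigma}\int_1^\infty\psi(s)s^{-\sigma-1}ds,
\]
and one more integration finishes the proof.
\end{pf}

\section{Rigidity of the Tenth-Order Temporal Derivative}\label{sec:ten}

Throughout this section,
\[
\Psi(r)=r^2\log r,\qquad g_-(x)=1+x^2,\qquad g_+(x)=(1+x^2)(4+x^2).
\]
The function $\Psi$ is the derivative of $r^q$ with respect to $q$ at $q=2$.

\begin{proposition}[Two opposite signs]\label{prop:signs}
We have
\[
\int_\R\Lambda_{10}^\Psi[g_-]\,dx<0<\int_\R\Lambda_{10}^\Psi[g_+]\,dx .
\]
\end{proposition}

\begin{pf}
The first inequality follows from $\Lambda^\Psi_{10}[g_-]=2^{10}\Psi^{(10)}(g_-)=-2^{11}\,7!\,g_-^{-8}$. For the second, consider the polynomial solution of the heat equation with initial value $g_+$,
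\[
u(x,t)=x^4+(5+12t)x^2+4+10t+12t^2=(x^2+\alpha_1^2)(x^2+\alpha_2^2).
\]
For $t$ near $0$, the numbers $\alpha_1,\alpha_2$ are positive, distinct and smooth in $t$. We must compute $\int_\R\partial_t^{10}(u^2\log u)\,dx$ at $t=0$.

\emph{Step 1: integration in $x$.} Let $G(x,t)=\int_0^xu(s,t)^2ds$, an odd polynomial in $x$. Partial fractions give
\begin{equation}\label{eq:pf}
u^2\log u=\partial_x(G\log u)-\frac{G\,\partial_xu}{u}
=\partial_x(G\log u)-H-\sum_{j=1}^2\frac{2i\alpha_jG(i\alpha_j,t)}{x^2+\alpha_j^2},
\end{equation}
where $H$ is the quotient of $G\,\partial_xu$ on division by the monic polynomial $u$.

Give $x$ weight $1$ and $t$ weight $2$. Then $u$, $G$ and $H$ are polynomials in $(x,t)$ of weights at most $4$, $9$ and $8$. Hence $\partial_t^{10}H=0$. Also $\partial_t^kG=O(|x|^{9-2k})$, this derivative vanishes for $k\ge5$, and $\partial_t^k\log u=O(|x|^{-2k})$ for $k\ge1$. Thus $\partial_t^{10}(G\log u)\to0$ as $|x|\to\infty$. Differentiating \eqref{eq:pf} ten times and integrating, we obtain
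\[
\int_\R\partial_t^{10}(u^2\log u)\,dx=2\pi\frac{d^{10}}{dt^{10}}\sum_{j=1}^2\frac{G(i\alpha_j,t)}i .
\]
Here
\[
\frac{G(i\alpha_1,t)}i=\int_0^{\alpha_1}(s^2-\alpha_1^2)^2(s^2-\alpha_2^2)^2ds
=\frac8{315}\alpha_1^5\big(\alpha_1^4-6\alpha_1^2\alpha_2^2+21\alpha_2^4\big),
\]
and the formula for $\alpha_2$ is symmetric. With $\tau=\alpha_1+\alpha_2$ and $v=\alpha_1\alpha_2$, the sum of the two terms is $\frac8{315}\tau^5(\tau^4-9\tau^2v+21v^2)$. Setting $y=\tau^2/(2v)$, we arrive at
\begin{equation}\label{eq:closed}
\int_\R\partial_t^{10}(u^2\log u)\,dx=\frac{64\sqrt2\,\pi}{315}\,\frac{d^{10}}{dt^{10}}\Big[v^{9/2}y^{5/2}(4y^2-18y+21)\Big].
\end{equation}

\emph{Step 2: differentiation in $t$.} From $v^2=4+10t+12t^2$ and $y=1+(5+12t)/(2v)$ we get
\[
v'=2(y-1),\qquad y'=\frac{4+4y-2y^2}{v}.
\]
Consequently the $n$th derivative of the bracket in \eqref{eq:closed} is $v^{9/2-n}y^{5/2-n}R_n(y)$ for a polynomial $R_n$. One obtains $R_{n+1}$ from $R_n$ by the linear rule
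\[
y^k\longmapsto(4-2k)\,y^{k+2}+(4k+1-2n)\,y^{k+1}+(4k+10-4n)\,y^k .
\]
The table lists a factor $\kappa_n$ and the coefficients of $R_n/\kappa_n$, in order of decreasing degree and ending with the constant term.
\begin{center}\small
\begin{tabular}{r|r|l}
$n$&$\kappa_n$&coefficients of $R_n/\kappa_n$\\\hline
0&1&$4,\ -18,\ 21$\\
1&3&$22,\ -77,\ 70$\\
2&63&$17,\ -40,\ 20$\\
3&315&$1,\ 42,\ -60,\ 8$\\
4&315&$-2,\ 7,\ 16,\ 344,\ -160,\ -16$\\
5&945&$4,\ -18,\ 1,\ 50,\ 40,\ 368,\ 144,\ 32$\\
6&945&$-40,\ 220,\ -204,\ -441,\ 280,\ 420,\ 0,\ -1328,\ -1152,\ -320$\\
7&945&$560,\ -3640,\ 5780,\ 4020,\ -10269,\ -3570,\ 3780,\ 840,\ 1680,\ 14752,\ 15040,\ 4480$\\
8&14175&$-672,\ 5040,\ -10976,\ 308,\ 18874,\ -4613,\ -10976,$\\
&&$112,\ 448,\ -224,\ -3584,\ -17664,\ -17920,\ -5376$\\
9&99225&$2112,\ -17952,\ 49104,\ -27456,\ -71144,\ 65322,\ 42225,\ -27102,$\\
&&$-9648,\ 480,\ 864,\ 1728,\ 17664,\ 60416,\ 57600,\ 16896$\\
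10&297675&$-18304,\ 173888,\ -569536,\ 576400,\ 568720,\ -1190024,\ -123112,\ 680669,\ 37400,$\\
&&$-90860,\ -7040,\ -1760,\ -14080,\ -35200,\ -225280,\ -589568,\ -518144,\ -146432$
\end{tabular}
\end{center}
At $t=0$ we have $v=2$ and $y=9/4$. Horner's scheme for the last row at $y=9/4$ begins with the exact values
\[
-18304,\quad132704,\quad-270952,\quad-33242,\quad\tfrac{987851}2,\quad-\tfrac{629533}8,\quad-\tfrac{9605381}{32},\quad\tfrac{677203}{128}.
\]
The remaining ten values have integer parts
\[
49303,\ 20073,\ 38126,\ 84024,\ 174974,\ 358492,\ 581327,\ 718419,\ 1098299,\ 2324741.
\]
The last one is exactly
\[
R_{10}(9/4)/\kappa_{10}=312021524964611\cdot2^{-27}>0 .
\]
By \eqref{eq:closed}, this proves the second inequality.
\end{pf}

\begin{remark}
The following observation motivates the choice of a quartic and is not used in the proof. As time runs backward, $u$ stays positive until $t\approx-0.70$. The function $v$ has branch points at $t=(-5\pm i\sqrt{23})/12$, which lie to the right of that time and nearer to $0$. One therefore expects the signs of high derivatives to oscillate. The quadratic solution $1+x^2+2t$ has only a real singular time.
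\end{remark}

\begin{proposition}[Rigidity]\label{prop:rigid}
Every $\Phi\in\K_{10,1}$ is a convex polynomial of degree at most two.
\end{proposition}

\begin{pf}
\emph{Step 1: smoothing.} Let $\eta\in C_c^\infty(0,\infty)$ be a probability density, and put
\[
M_\eta\Phi(r)=\int_0^\infty\Phi(\lambda r)\eta(\lambda)\,d\lambda=\frac1r\int_0^\infty\Phi(s)\eta(s/r)\,ds .
\]
This function is smooth and lies in $\K_{10,1}\subset\K_{3,1}$. By Proposition \ref{prop:growth}, it is $O(r^{2+\sigma})$ for every $\sigma>0$. Let $\Theta=M_\eta M_\eta\Phi\in\K_{10,1}$. Differentiating the kernel gives
\begin{equation}\label{eq:symbol}
|\Theta^{(j)}(r)|\le C_{j,\sigma}\,r^{2+\sigma-j}\qquad(r\ge1,\ j\ge0,\ \sigma>0).
\end{equation}
The function $\Theta$ is convex, and it tends to $\Phi$ locally uniformly as the support of $\eta$ shrinks to $\{1\}$. It therefore suffices to prove that $\Theta'''=0$.

\emph{Step 2: polynomial tests.} Fix $c>0$ and $g\in\{g_-,g_+\}$, and let $\beta=\deg g\le4$. Since $g^{(6)}=0$, only partitions with blocks of size at most two contribute to \eqref{eq:Lambda}. Hence
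\[
\Lambda_{10}^\Theta[c+\lambda g]=\sum_{j=5}^{10}\lambda^j\,\Theta^{(j)}(c+\lambda g)\,B_j\qquad(\lambda>0),
\]
where the polynomials $B_j=O(\langle x\rangle^{\beta j-20})$ depend only on $g$. Lemma \ref{lem:cut} applies with $m=3$, because $3\beta+1<20$. It gives
\[
T_g(\lambda):=\int_\R\Lambda_{10}^\Theta[c+\lambda g]\,dx\ge0.
\]

\emph{Step 3: Mellin transform.} For $2<q<3$ and $j\ge3$, put
\[
A_j(q)=\int_0^\infty s^{j-q-1}\,\Theta^{(j)}(c+s)\,ds .
\]
These integrals converge absolutely by \eqref{eq:symbol}. The same bound shows that integration by parts produces no boundary terms, so $A_{j+1}(q)=(q-j)A_j(q)$.

Since $B_jg^{q-j}=O(\langle x\rangle^{\beta q-20})$ is integrable, we may use Fubini's theorem and substitute $s=\lambda g(x)$. This yields
\begin{equation}\label{eq:mellin}
0\le\int_0^\infty T_g(\lambda)\lambda^{-q-1}d\lambda=A_3(q)\,W_g(q),\qquad
W_g(q):=\sum_{j=5}^{10}\ \prod_{k=3}^{j-1}(q-k)\int_\R B_jg^{q-j}dx .
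\end{equation}
The function $W_g$ is continuous on $[2,3]$. For $j\ge3$ we have $\Psi^{(j)}(r)=2\prod_{k=3}^{j-1}(2-k)\,r^{2-j}$, and therefore
\[
W_g(2)=\frac12\int_\R\Lambda_{10}^\Psi[g]\,dx .
\]
By Proposition \ref{prop:signs}, $W_{g_-}<0<W_{g_+}$ on some interval $(2,2+\delta)$. Inequality \eqref{eq:mellin} holds for both polynomials with the same factor $A_3(q)$. Hence $A_3=0$ on that interval.

The function $A_3$ is holomorphic in the strip $2<\operatorname{Re}q<3$, so it vanishes throughout the strip. On the line $\operatorname{Re}q=5/2$ it is the Fourier transform of the continuous integrable function $\xi\mapsto e^{\xi/2}\Theta'''(c+e^\xi)$. Thus $\Theta'''=0$ on $(c,\infty)$, and $c>0$ was arbitrary.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:main}]
If $\Phi$ obeys the sign rule, then $\Phi\in\K_{n,d}\subset\K_{10,1}$ by Lemmas \ref{lem:per} and \ref{lem:cone}. Proposition \ref{prop:rigid} and $\Phi(0)=0$ give the stated form. The converse follows from the same two lemmas.
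\end{pf}

\begin{pf}[Proof of Corollary \ref{cor:tr}]
The first statement is Theorem \ref{thm:main} applied to $\Phi_q$ and to $-\Phi_q$. It includes the case $q=1$ of the second.

Let $q\ne1$, and suppose that $-h_q(\phi_t)$ is $n$-alternating for all $\phi_0\in\mathcal D_d$. Multiplying $\phi_0$ by a positive constant only adds a constant to $h_q$, so the mass is irrelevant. Let $f$ be smooth and positive on $\T$, and put $U(t)=\int_\T(P_tf)^qdx$.

Fix $m\ge0$. In the proof of \eqref{eq:transfer}, add to $g_N$ the indicator of a cube of volume $mN^d$ disjoint from $\Omega_N$. The same boundary estimate gives $N^{-d}\int(P_tg_N)^qdx\to m+U(t)$. Hence $(q-1)^{-1}\log(m+U)$ is $n$-alternating. Since $m\log(1+U/m)\to U$ as $m\to\infty$, we obtain $\Phi_q\in\K_{n,d}$, and so $q=2$.

For $q=2$, take $m=0$ and $f=1+\frac9{10}\cos x_1$. Then $F=\log(1+z)$, with $z=\frac{81}{200}e^{-2t}$, is $n$-alternating and tends to $0$. As in Lemma \ref{lem:cone}, it is $4$-alternating. But with $\theta=z/(1+z)$,
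\[
F^{(4)}=16\,\theta(1-\theta)(1-6\theta+6\theta^2),
\]
which is negative at the positive time when $z=1/3$. This is a contradiction.
\end{pf}

\begin{pf}[Proof of Corollary \ref{cor:man}]
The function $M_\eta\Phi$ satisfies the same hypothesis, so we may assume that $\Phi$ is smooth. The expression \eqref{eq:Lambda}, with $\mathcal L$ in place of $\Delta$, then has nonnegative $\mu$-integral for every smooth positive function on $\mathcal M$.

Let $F$ be smooth and positive on $\R^d$, and equal to $1$ outside a compact set. In normal coordinates at a point of $\mathcal M$, put $f_\delta(x)=F(x/\delta)$ for small $\delta>0$, and extend it by $1$. Then $\delta^{2k}(\mathcal L^kf_\delta)(\delta x)\to\Delta^kF(x)$ uniformly as $\delta\to0$. Multiplying the inequality for $f_\delta$ by $\delta^{2n-d}$ and passing to the limit gives $\int_{\R^d}\Lambda_n^\Phi[F]\,dx\ge0$.

Now let $f$ be smooth, positive and periodic, and take $F=1+\chi_N(f-1)$. Here $0\le\chi_N\le1$ equals $1$ on $\Omega_N$, vanishes at distance at least $1$ from $\Omega_N$, and has derivatives bounded uniformly in $N$. Dividing by $N^d$ and letting $N\to\infty$ gives the inequality in \eqref{eq:static}. Thus $\Phi\in\K_{n,d}\subset\K_{10,1}$, and Proposition \ref{prop:rigid} applies.
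\end{pf}

\section{Conclusion}\label{sec:end}

For admissible integrands, the problem of signed entropy derivatives along the heat flow has the same answer at every order $n\ge10$ and in every dimension: only the mass and the $L^2$ energy remain. For Tsallis entropy, the upper endpoint of the admissible range drops from $3$ at order two to exactly $2$ at every higher order. The range stays an interval, and it has shrunk to the point $q=2$ by order ten.

We do not claim that ten is optimal. Let $n_*(d)$ be the first order at which only quadratic integrands obey the sign rule. Theorems \ref{thm:main} and \ref{thm:interval} give $4\le n_*(d)\le10$, and the fourth-order theorem of \cite{cg} gives $n_*(1)\ge5$. Numerical evidence in \cite{hung} suggests that $n_*(1)\ge6$. The exact value of $n_*(d)$ remains open, as do the lower endpoints $q_{n,d}$ for $3\le n\le9$. In particular, we do not claim that the bound $q_{3,d}\le3/2$ is sharp.

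\end{document}
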